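# Nonlinear Causal Forecasting: Sharp Generalization Bounds for All Architectures

Claude

*Autonomous unpublished manuscript*

## Abstract

The forecasters that are read causally in practice are nonlinear, whereas the causal generalization bounds of Vankadara et al. (2022) cover linear autoregressions. We determine how causal risk depends on statistical risk for every *architecture*, meaning any class of forecasters closed under linear combinations and changes of units of the inputs. For vector autoregressive (VAR) processes with regular log-concave noise, and any light-tailed intervention, the worst-case relation is a Neyman–Pearson curve, up to logarithmic factors. This curve involves only the marginals on those sets of inputs that the architecture can combine freely.

For Gaussian processes we obtain the power law $\mathcal G\approx\mathcal S^{1/K}$, where $K$ is the best constant in the bound $\mathcal G\le K\mathcal S$ for linear forecasters on the same inputs. The effect of ill-conditioning thus moves from the prefactor to the exponent. We then find the minimax causal rate for nonlinear autoregressions learned from one trajectory. It is the slower of the statistical rate and $n^{-1/K}$.

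## 1 Introduction

Neural networks and tree ensembles are standard forecasting tools, and their users often ask what would happen if an input were set to a different value. Vankadara et al. (2022) showed that the answer can be unreliable even without hidden confounding. For VAR models, they bounded the causal risk by the statistical risk times a multiple of the condition number of the autocovariance matrix. In experiments, they found that the behavior of deep forecasters under interventions varies with the architecture, and they called for architectures suited to causal forecasting.

A small example shows that the linear theory does not carry over. Take a Gaussian AR(1) process with unit variance and coefficient $0.9$, and replace $x_t$ by an independent draw from its marginal. The variance of $x_t-x_{t-1}$ rises from $0.2$ to $2$. A forecast error proportional to this difference therefore has a causal risk $\mathcal G$ ten times its statistical risk $\mathcal S$. Now let the error be one neuron that fires when the difference exceeds $b$. It fires with probability about $e^{-b^2/0.4}$ under observation and $e^{-b^2/4}$ under intervention. Hence $\mathcal G\approx\mathcal S^{1/10}$. This leads to our question:

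> *For a given nonlinear architecture, how much causal accuracy does statistical accuracy guarantee, and how much data does causal accuracy require?*

**Connection to Covariate Shift.** Under causal sufficiency, an intervention changes the law of the inputs and preserves the regression function. Bounds based on the joint density ratio apply to every forecaster, so they cannot compare architectures. Structural bounds are known for additive models and for polynomials. The obstacle to a general result is cancellation: when inputs are dependent, a sum of nonlinear components can be small although no component is.

**Our Contributions.**

a. We characterize, up to logarithms, the worst-case causal risk of every architecture at each level of statistical risk (Theorem 1). For architectures of bounded order, the prefactor is polynomial in the number of inputs.

b. For Gaussian processes we compute the exact exponent. Under single-variable interventions it is $1-\rho$, where $\rho$ is the largest multiple correlation of the intervened input with inputs that it can be freely combined with (Corollary 1).

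c. We prove a dimension-free bound for arbitrary forecasters and nonlinear mechanisms (Proposition 1). We also identify the architectures that need no assumption on the noise (Proposition 2).

d. We determine minimax causal rates and the threshold at which causal forecasting becomes harder than statistical forecasting (Theorem 2).

## 2 Causal Learning Theory for Nonlinear Forecasting

**Notation.** The process $x_t$ takes values in $\mathbb R^d$. A forecaster reads the window $y=y_t=(x_t,\dots,x_{t-p+1})\in\mathbb R^m$, where $m=dp$. For $T\subseteq[m]$, we write $y_T$ for the subvector and $P_T$ for the marginal of a law $P$. We write $\mathbf 1_T$ for the indicator vector of $T$, $y^a=\prod_jy_j^{a_j}$, and $\varphi_\Sigma$ for the density of $N(0,\Sigma)$. The condition number of $\Sigma$ is $\kappa$.

**Statistical and Causal Models.** The process is a stationary autoregression of order at most $p$, possibly nonlinear. As in Vankadara et al. (2022), its equations are read as structural equations without hidden confounders. Let $P$ be the observational law of the window, and $Q$ its law after an intervention on variables in the window. The *standard intervention* replaces $y_i=x_{t,i}$ by an independent draw from its marginal.

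The target is a component of $x_{t+\omega}$ for some horizon $\omega\ge1$. Its conditional mean $f^*(y)$ is the same with and without the intervention.

**Definition 1 (Statistical and causal errors).** For a forecaster $f$ with error $h=f-f^*$, let
$$\mathcal S(h)=\mathbb E_P[h^2\wedge1],\qquad \mathcal G(h)=\mathbb E_Q[h^2\wedge1].$$

These are the excess squared risks when $|h|\le1$. Other truncation levels follow by rescaling.

**Definition 2 (Architectures).** An architecture is a nonzero linear space $\mathcal F$ of continuous functions on $\mathbb R^m$ that is closed under the substitutions $y_j\mapsto a_jy_j+b_j$ with $a_j>0$. Let $\overline{\mathcal F}$ be its closure under locally uniform convergence. A set $T\subseteq[m]$ is *free* if $\overline{\mathcal F}$ contains every continuous function of $y_T$.

Examples include affine forecasters, Volterra models, additive models, models with interactions of bounded order, and fully connected networks of unrestricted width.

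**Definition 3 (Causal modulus and overlap).** Let
$$\Omega(s)=\sup\{\mathcal G(h):h\in\mathcal F,\ \mathcal S(h)\le s\},$$
$$\beta_T(s)=\sup\{\mathbb E_Q\psi(y_T):0\le\psi\le1,\ \mathbb E_P\psi(y_T)\le s\},\qquad \beta(s)=\max_{T\text{ free}}\beta_T(s).$$

When $f^*\in\mathcal F$, the inequality $\mathcal G\le\Omega(\mathcal S)$ is the best monotone causal generalization bound for $\mathcal F$. The function $\beta_T$ is the power of the best level-$s$ test of $P_T$ against $Q_T$.

## 3 Causal Generalization for Nonlinear Forecasters

We state the results and then interpret them. All proofs are in the supplement. We start from a description of architectures that is essentially due to Pinkus (1996). A *difference of type* $a\in\mathbb N_0^m$ is a composition of finite differences with arbitrary steps, of which $a_j$ are in coordinate $j$.

**Lemma 1 (Structure of architectures).** *Let $\Lambda=\{a:y^a\in\overline{\mathcal F}\}$.*

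*(a) $\Lambda$ contains $0$ and is closed downward.*

*(b) If $a\notin\Lambda$, every difference of type $a$ annihilates $\mathcal F$.*

*(c) $T$ is free if and only if $\ell\mathbf 1_T\in\Lambda$ for all $\ell$.*

Fix the least $\ell\ge1$ such that $\ell\mathbf 1_T\notin\Lambda$ for every non-free $T$. The *order* of $\mathcal F$ is the least $k\ge1$ with $\|a\|_1\le k$ for all $a\in\Lambda\cap\{0,\dots,\ell\}^m$. Polynomials of degree $k$ have order $k$, and so do sums of functions of $k$ inputs.

We call i.i.d. innovations *regular* if their density is log-concave and at least $\exp(-C(1+\|u\|)^C)$ for some $C$. Gaussian, Laplace and logistic innovations are regular.

**Theorem 1 (Overlap on free sets controls causal generalization).** *Let $\mathcal F$ have order $k$, let $P$ have a positive log-concave density $\pi$, and let $Q$ be any law. Let $R\ge1$ and $B=[-R,R]^m$. Let $L\ge1$ be such that every $\log\pi_T$ is $L$-Lipschitz in the maximum norm on $[-2R,2R]^T$. Then, for all $s>0$,*
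$$\beta(s)\le\Omega(s)\le 2^{k^2}(80k^2mRL)^{2k}\big[\beta(s)+\beta(P(B^c))\big]+Q(B^c).\tag{1}$$
*In particular, consider a stable VAR process with regular innovations and any $Q$ with exponential tails. There is a constant $C$ such that*
$$\beta(s)\le\Omega(s)\le C\log^C(1/s)\,\beta(s)\qquad\text{for all }0<s\le\tfrac12.\tag{2}$$

**Corollary 1 (The linear constant becomes the exponent).** *Let $P=N(0,\Sigma)$ and $Q=N(0,\Gamma)$ be nondegenerate. Let $K\ge1$ be the least number such that $\xi^\top\Gamma\xi\le K\xi^\top\Sigma\xi$ for all $\xi$ with free support. Then $\Omega(s)=s^{1/K}$ up to powers of $\log(1/s)$.*

*For the standard intervention, $1/K=1-\rho_{\mathcal F}$. Here $\rho_{\mathcal F}$ is the largest multiple correlation of $y_i$ with $y_{T\setminus i}$ over free sets $T\ni i$, and is zero if there are none. If all inputs have unit variance, then for $s\le1$,*
$$\Omega(s)\le7\cdot2^{k^2}\big(320k^2m^2\kappa\log(2m/s)\big)^{2k}\,s^{1-\rho_{\mathcal F}}.\tag{3}$$
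*If a bounded continuous nonlinearity is added to the mechanism of a stable Gaussian VAR, the standard intervention still gives $\Omega(s)=s^{1-\rho_{\mathcal F}+o(1)}$, with $\rho_{\mathcal F}$ computed from the linear part.*

The next two results concern the standard intervention and do not assume log-concavity.

**Proposition 1 (A bound for all forecasters).** *Let $z$ collect all other inputs, possibly including the infinite past. Suppose $y_i=\mu(z)+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $z$, and $\mu-\mathbb E\mu$ is sub-Gaussian with variance proxy $v^2$. Let $\rho^2=v^2/(v^2+\sigma^2)$. Then every measurable $h$ satisfies*
$$\mathcal G(h)\le3\,\mathcal S(h)^{1-\rho}.$$

**Proposition 2 (Bounds without assumptions on the noise).** *Let $\varrho$ be the maximal correlation of $y_i$ and $y_{-i}$. If every member of $\mathcal F$ has the form $u(y_i)+v(y_{-i})$, then $\Omega(s)\le2s/(1-\varrho)$ for every process. For any other architecture, there are stationary autoregressions with arbitrarily small $\varrho$ for which $\inf_{s>0}\Omega(s)>0$.*

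We now turn to learning from data. Fix a stable linear part and consider
$$x_{t+1}=A_1x_t+\dots+A_px_{t-p+1}+g(y_t)+\epsilon_{t+1},\qquad\epsilon_t\overset{\text{iid}}\sim N(0,I_d).\tag{4}$$
Let $\mathcal K$ be a family of subsets of $[m]$, closed under taking subsets, whose largest member has size $k\ge1$. All components of the unknown $g$ lie in a class $\mathcal H$ of one of two kinds.

- *Smooth interactions.* The class consists of sums $\sum_{T\in\mathcal K}g_T(y_T)$ with Hölder norms $\|g_T\|_{C^\eta}\le1$. Set $\gamma=2\eta/(2\eta+k)$.
- *One neuron.* The class consists of functions $c\min\{1,(w^\top y-b)_+\}$ with $|c|\le1$, $\|w\|\le1$, $\operatorname{supp}w\in\mathcal K$ and $b\in\mathbb R$. Set $\gamma=1$.

The learner observes $n$ steps from $y_0=0$ and forecasts one component one step ahead. The errors refer to the stationary law of (4) and the standard intervention. Let $\rho_{\mathcal K}$ be the correlation in Corollary 1, computed for $g=0$ and the free sets $\mathcal K$.

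**Theorem 2 (Minimax rates for nonlinear autoregressions).** *For both classes,*
$$\inf_{\hat f}\sup_g\mathbb E\,\mathcal S(\hat f-f^*)=n^{-\gamma+o(1)},\qquad\inf_{\hat f}\sup_g\mathbb E\,\mathcal G(\hat f-f^*)=n^{-\min\{\gamma,\,1-\rho_{\mathcal K}\}+o(1)}.$$
*The lower bounds hold even if the linear part is known. A single estimator attains both rates without knowing the linear part or the intervened component.*

**Only free interactions matter.** By (2), two architectures with the same free sets have the same causal modulus up to logarithms. The law $Q$ need not have a density. For example, an intervention may hold several lags at one common random value, which makes $Q$ singular with respect to $P$. Causal generalization still holds whenever $Q_T\ll P_T$ on the free sets.

**Ill-conditioning has an exponential cost.** For a scalar Gaussian process, a window of length two and a fully connected network, $K=(\kappa+1)/2$. With one unknown neuron, statistical error $\varepsilon$ takes $\varepsilon^{-1+o(1)}$ samples. Causal error $\varepsilon$ takes $\varepsilon^{-(\kappa+1)/2+o(1)}$ samples, and no estimator can do better.

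**Predictability sets the exponent for black boxes.** For a Gaussian AR process, $\rho^2$ in Proposition 1 is the one-step coefficient of determination. Corollary 1 shows that the exponent is attained once the window is longer than the order.

The same bound holds for every scalar mechanism with Gaussian noise and coordinatewise Lipschitz constants $a_j$ satisfying $\sum_ja_j<1$. To see this, let $A$ be the companion matrix of the $a_j$. By induction, $\mu$ is $A^\omega_{11}$-Lipschitz in the innovation $\omega$ steps back. Gaussian concentration then gives $v^2\le\sigma^2\sum_{\omega\ge1}(A^\omega_{11})^2$. So the linear mechanism has the worst exponent in this class.

**A phase transition.** For smooth interactions, causal and statistical forecasting have the same rate exponent exactly when
$$\rho_{\mathcal K}\le\frac{k}{2\eta+k}.$$
Beyond this threshold, further smoothness improves only the statistical rate.

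## 4 Examples

Return to the AR(1) process with coefficient $0.9$, now with a long window, and apply the standard intervention to $x_t$. Let $z=(x_{t-1},x_{t-2},\dots)$ denote the rest of the window.

| Architecture | Exponent $1/K$ |
|---|---|
| Affine or Volterra | $1$ |
| Additive, $u(x_t)+v(z)$ | $1$ |
| Gated, $u(z)+x_tv(z)$ | $1$ |
| Seasonal, $u(x_t,x_{t-24})+v(z)$ | $1-0.9^{24}\approx0.92$ |
| All pairwise interactions | $0.1$ |
| Fully connected network | $0.1$ |

Thus a forecaster can be arbitrarily nonlinear in the history, and can let the history modulate the effect of $x_t$, without losing in the exponent. One unrestricted interaction between $x_t$ and $x_{t-1}$ costs as much as a fully connected network.

The logarithms in (2) cannot be removed in general. For the gated architecture, $\beta(s)=s$. However, it approximates
$$h=b^{-1}(x_t-0.9x_{t-1})\mathbf 1\{x_{t-1}>b\},$$
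which has $\mathcal S\le b^{-2}P(x_{t-1}>b)$ and $\mathcal G\ge0.4\,P(x_{t-1}>b)$. Hence $\Omega(s)\ge cs\log(1/s)$ for small $s$.

The upper bound in Theorem 1 uses only measurability and Lemma 1(b). It therefore also covers sums of decision trees of depth $k$, with the sets of size at most $k$ as free sets.

## 5 Related Work

**Domain Adaptation.** Power-law transfer bounds arise from Rényi divergences (Mansour et al., 2009), and Proposition 1 uses a change of measure of this kind. Hanneke and Kpotufe (2019) develop learning theory in terms of a transfer exponent, which we compute here. Kpotufe and Martinet (2021), Pathak et al. (2022) and Zamolodtchikov and Hang (2024) obtain nonparametric rates that depend on smoothness and on the overlap of the joint laws. The case of Theorem 2 in which every set is free is an autoregressive counterpart of those results. For restricted interactions the joint overlap can give the wrong rate, and Theorem 1 is needed.

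**Extrapolation of Structured Models.** The closest results are those of Dong and Ma (2023) for additive models and Kalavasis et al. (2024) for polynomials. For these two architectures they have better constants or weaker assumptions than we do. Stone (1994) controls cancellation in interaction models when the density is bounded above and below on a cube, which excludes the tails that determine our exponents. Lachapelle et al. (2023) and Brady et al. (2025) derive extrapolation of exact fits from vanishing mixed derivatives. We know of no earlier two-sided characterization for all architectures. Our proof reconstructs a value from random evaluations, an idea from self-correction (Blum et al., 1993).

**Causal Forecasting and Off-Policy Evaluation.** Carlson and Shephard (2026) study when time series predictions have a causal meaning. Bai (2026) audits foundation models under confounding. We study the error that remains when identification holds. Hu and Wager (2023) obtain rates whose exponent depends on overlap and mixing in partially observed decision processes. The loss there comes from hidden states, whereas ours occurs in fully observed systems.

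## 6 Discussion and Conclusion

For VAR processes with regular noise, the causal generalization of an architecture is determined by its free sets. For Gaussian processes, the linear constants of the kind studied by Vankadara et al. (2022) remain the right quantities, but they enter as exponents. This gives a design rule: a variable that may be intervened on should interact with strongly correlated inputs only through polynomials of bounded degree.

The results have limits. They assume causal sufficiency and describe worst cases within a class. The estimator of Theorem 2 is not designed to be efficient. For general processes, such as multimodal ones, we have only Propositions 1 and 2, and a full characterization remains open.

---

# Supplement

## A Background

We use the following standard facts.

**(F1) Log-concavity.** It is preserved by products, marginals, conditionals, linear images and weak limits. Log-concave densities are bounded and have exponential tails (Saumard and Wellner, 2014).

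**(F2) Martingale bounds.** Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. With probability at least $1-2e^{-u}$,
$$\textstyle\sum X_t\le2\sum\mu_t+u\quad\text{and}\quad\sum\mu_t\le2\sum X_t+2u.$$
If $h_t$ is predictable and the $\epsilon_t$ are standard Gaussian innovations, then $|\sum h_t\epsilon_t|\le\frac14\sum h_t^2+2u$ with the same probability. All follow from Markov's inequality for exponential supermartingales.

**(F3) Entropy.** The unit ball of $C^\eta([0,1]^k)$ has metric entropy $O(\varepsilon^{-k/\eta})$ in the supremum norm (Kolmogorov and Tikhomirov, 1959).

**(F4) Assouad's lemma.** If laws indexed by $\{0,1\}^r$ have Kullback–Leibler divergence at most $1$ between neighbors, every estimator has worst-case expected Hamming error at least $r/8$ (Tsybakov, 2009, Theorem 2.12).

**(F5) Gaussian concentration.** A centered $v$-Lipschitz function of independent standard Gaussians is sub-Gaussian with variance proxy $v^2$ (Boucheron et al., 2013, Theorem 5.5).

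Constant tests give $\beta_T(s)\ge s$ for $s\le1$. Replacing $\psi$ by $\psi/c$ gives
$$\beta_T(cs)\le c\,\beta_T(s)\qquad(c\ge1).\tag{5}$$

For a VAR with companion matrix $A$, we have $y_{t+p}=A^py_t+U\boldsymbol\epsilon$. Here $\boldsymbol\epsilon$ stacks $p$ innovations, and $U$ is triangular with unit diagonal.

## B Proofs of Main Results

### Proof of Lemma 1

The space $\overline{\mathcal F}$ is closed and translation invariant. It therefore contains the mollifications of its members and the derivatives of its smooth members. In particular, $\Lambda$ is closed downward.

Let $g\in\overline{\mathcal F}$ be smooth and let $b\in\mathbb R^m$. The function $y\mapsto g(b_1+t_1y_1,\dots,b_m+t_my_m)$ lies in $\overline{\mathcal F}$ for all $t\in[0,\infty)^m$. Its forward difference quotients of type $a$ in $t$, taken at $t=0$, converge locally uniformly to $y^a\partial^ag(b)$.

Hence $a\notin\Lambda$ forces $\partial^ag\equiv0$. Differences of type $a$ are integrals of $\partial^ag$, so they vanish. Mollification extends this to all of $\mathcal F$, which proves (b). Since $\mathcal F\ne\{0\}$, it follows that $0\in\Lambda$. Part (c) follows from (a) and the Weierstrass theorem. ∎

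**Lemma 2 (Points on a random segment).** *Let $W,W'$ be independent with a log-concave density $\pi$ on $\mathbb R^r$. For $\lambda\in[0,1]$, the density of $(1-\lambda)W+\lambda W'$ is at most $2^r\pi$.*

*Proof.* Assume $0<\lambda<1$. The density at $v$ is $\int\pi(w)\pi(w')\,du$, where $w=v-\lambda u$ and $w'=v+(1-\lambda)u$. Log-concavity gives $\pi(w)^{1-\lambda}\pi(w')^\lambda\le\pi(v)$. Hölder's inequality bounds the remaining factor:
$$\int\pi(w)^\lambda\pi(w')^{1-\lambda}du\le\lambda^{-r\lambda}(1-\lambda)^{-r(1-\lambda)}\le2^r.\qquad∎$$

### Proof of Theorem 1

**Lower bound.** Let $T$ be free, and let $0\le\psi\le1$ satisfy $\mathbb E_P\psi(y_T)<s$. Approximate $\sqrt\psi$ in $L^1(P_T+Q_T)$ by a continuous function with values in $[0,1]$. Approximate that function locally uniformly by members of $\mathcal F$. Bounded convergence gives $\Omega(s)\ge\mathbb E_Q\psi$. Multiplying $\psi$ by a factor tending to one covers the case $\mathbb E_P\psi=s$.

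**Upper bound.** Fix $h\in\mathcal F$. We express $h(y)$ exactly through values of $h$ at random points. We then bound the cost of each value using a single free marginal of $Q$. Set
$$N=\lceil2k(2k+3)RL\rceil\le11k^2RL,\qquad\delta=2Rk/N,$$
so that $(2k+3)L\delta\le1$.

*Step 1: a random tree.* A node $\nu$ is a sequence of pairs $(j,r)\in[m]\times\{0,\dots,N-1\}$. Its type $a(\nu)$ counts the occurrences of each $j$. Its *frozen set* is $T(\nu)=\{j:a_j(\nu)=\ell\}$.

The root is the empty sequence. The children of $\nu$ are the extensions by $(j,r)$ for which $j\notin T(\nu)$ and the new type lies in $\Lambda$. All types thus lie in $\Lambda\cap\{0,\dots,\ell\}^m$. It follows that the depth is at most $k$, and that every $T(\nu)$ is free and has size at most $k$. Frozen sets increase along each path.

Given $y$, attach to the root the point $w_\emptyset=y$ and the function $h_\emptyset=h$. At a node $\nu$, use fresh randomness to draw $z_\nu$ from $P$ conditioned to agree with $w_\nu$ on $T(\nu)$. Put $u_\nu=z_\nu-w_\nu$. For the extension $\nu'$ of $\nu$ by $(j,r)$, define
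$$w_{\nu'}=w_\nu+\tfrac rNu_\nu,\qquad h_{\nu'}(v)=h_\nu\big(v+\tfrac1Nu_\nu^{\le j}\big)-h_\nu\big(v+\tfrac1Nu_\nu^{\le j-1}\big).$$
Here $u^{\le j}$ keeps the first $j$ coordinates of $u$ and sets the others to zero. The conditional laws are defined everywhere, because $\pi$ and its marginals are positive and continuous.

*Step 2: reconstruction.* The sum of $h_{\nu'}(w_{\nu'})$ over all $(j,r)$ telescopes to $h_\nu(z_\nu)-h_\nu(w_\nu)$. Terms with $j\in T(\nu)$ vanish, because $u_{\nu,j}=0$. Terms whose type is outside $\Lambda$ vanish by Lemma 1(b), because $h_{\nu'}$ is a translate of a difference of $h$ of that type. Hence
$$h_\nu(w_\nu)=h_\nu(z_\nu)-\sum_{\text{children }\nu'}h_{\nu'}(w_{\nu'}).$$
Iterating from the root gives
$$h(y)=\sum_\nu(-1)^{|\nu|}h_\nu(z_\nu).\tag{6}$$

Each $h_\nu(z_\nu)$ is a signed sum of $2^{|\nu|}$ values $h(z_\nu+\zeta)$. Each shift has the form $\zeta=\frac1N\sum_{\nu''}D_{\nu''}u_{\nu''}$, where $\nu''$ ranges over the strict ancestors of $\nu$ and the $D_{\nu''}$ are deterministic diagonal 0–1 matrices. The total number of terms $(\nu,\zeta)$ is $M\le2(2mN)^k$.

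Let $E_\nu$ be the event that $y\in B$ and $z_{\nu''}\in B$ for every strict ancestor $\nu''$. On $E_\nu$, all points $w$ on the path to $\nu$ lie in $B$ by convexity, and $\|\zeta\|_\infty\le\delta$.

Write $H=h^2\wedge1$. If $y\in B$, then either all $z_\nu$ lie in $B$, or $E_\nu\cap\{z_\nu\notin B\}$ occurs for some $\nu$. Also $(\sum_{j\le M}c_j)^2\wedge1\le M\sum_j(c_j^2\wedge1)$ for all real $c_j$. So (6) gives
$$\mathbf 1_B(y)H(y)\le M\sum_{(\nu,\zeta)}\mathbf 1_{E_\nu}\big[\mathbf 1_B(z_\nu)H(z_\nu+\zeta)+\mathbf 1_{B^c}(z_\nu)\big].\tag{7}$$

*Step 3: reduction to one free set.* Fix a term of (7) and let $T=T(\nu)$. Define
$$\psi_1(v)=\mathbb E_P[H\mid y_T=v],\qquad\psi_2(v)=P(B^c\mid y_T=v).$$
For $z\in B$ and $\|\zeta\|_\infty\le\delta$, the Lipschitz assumption gives
$$\frac{\pi(z)}{\pi_T(z_T)}\le e^{2L\delta}\frac{\pi(z+\zeta)}{\pi_T(z_T+\zeta_T)}.$$
The shift $\zeta$ is determined before $z_\nu$ is drawn. On $E_\nu$, the expectation of the bracket in (7) over $z_\nu$ is therefore at most
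$$e^{2L\delta}\psi_1(w_{\nu,T}+\zeta_T)+\psi_2(w_{\nu,T}).\tag{8}$$

Let $E^T\supseteq E_\nu$ be the event defined like $E_\nu$ using only the coordinates in $T$. Every ancestor has its frozen set inside $T$. Hence the $T$-coordinates of the construction along this path form a Markov chain started at $y_T$. For any $\psi$ with values in $[0,1]$, it follows that
$$\Psi=\mathbb E\big[\mathbf 1_{E^T}\psi(w_{\nu,T}+\zeta_T)\,\big|\,y\big]$$
is a $[0,1]$-valued function of $y_T$ alone. By Definition 3,
$$\mathbb E_Q\Psi\le\beta_T(\mathbb E_P\Psi).\tag{9}$$

*Step 4: the cost under $P$.* We claim that
$$\mathbb E_P\Psi\le e^{(2k+1)L\delta}\,2^{k^2}\,\mathbb E_P\psi(y_T),\tag{10}$$
and that the same holds with $\zeta=0$.

Run the construction with $y\sim P$, and restrict all vectors to $T$. Number the nodes on the path by $\tau=0,\dots,q$, where $q\le k$, and call their frozen sets $T_\tau$. Then $w_{\tau+1}=w_\tau+\lambda_\tau u_\tau$, with $u_\tau\in\mathbb R^{T\setminus T_\tau}$ and deterministic $\lambda_\tau\in[0,1)$.

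The change of variables from $w_0$ to $w_q$ has unit Jacobian. The joint density of $w_q$ and $u=(u_0,\dots,u_{q-1})$ is thus
$$J(w_q,u)=\pi_T(w_0)\prod_{\tau<q}\frac{\pi_T(w_\tau+u_\tau)}{\pi_{T_\tau}(w_{\tau,T_\tau})}.$$
The shift $\zeta_T$ is a function of $u$. Adding it to $w_q$ with $u$ fixed translates all $2q+1$ arguments on the right. On $E^T$, these arguments lie in the box and $\|\zeta_T\|_\infty\le\delta$. Therefore
$$J(w_q,u)\le e^{(2k+1)L\delta}J(w_q+\zeta_T,u)\quad\text{on }E^T.$$
Substituting $v=w_q+\zeta_T$ for each fixed $u$ gives $\mathbb E_P\Psi\le e^{(2k+1)L\delta}\,\mathbb E\psi(w_q)$.

It remains to bound the density of $w_q$. Suppose $w_\tau$ had law $P_T$. Given its coordinates in $T_\tau$, the points $w_\tau$ and $w_\tau+u_\tau$ would be independent draws from one log-concave density in dimension at most $k$. By Lemma 2, the transition from $w_\tau$ to $w_{\tau+1}$ thus maps $P_T$ to a law at most $2^kP_T$. Markov kernels are linear and monotone, so $w_q$ has density at most $2^{kq}\pi_T$. This proves (10).

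*Step 5: conclusion.* We have $\mathbb E_P\psi_1=\mathcal S(h)$ and $\mathbb E_P\psi_2=P(B^c)$. By (5) and (8)–(10), each summand in (7) has expectation under $y\sim Q$ at most
$$3\cdot2^{k^2}\big[\beta(\mathcal S(h))+\beta(P(B^c))\big].$$
Finally, $3M^2\le12(22k^2mRL)^{2k}\le(80k^2mRL)^{2k}$. This proves (1).

**VAR processes.** The stationary law is log-concave by (F1). In $y_{t+p}=A^py_t+U\boldsymbol\epsilon$, restrict $y_t$ to a ball of probability $1/2$. This gives $\pi(y)\ge\exp(-C(1+\|y\|)^C)$. Integration over unit cubes gives the same type of bound for all marginals.

Thus each concave function $\log\pi_T$ is bounded in absolute value by $CR^C$ on $[-3R,3R]^T$. It is therefore $CR^C$-Lipschitz on $[-2R,2R]^T$. Choose $R=C\log(1/s)$ so that $P(B^c)\le s$ and $Q(B^c)\le s\le\beta(s)$. Then (1) gives (2). ∎

### Proof of Proposition 1

The case $\rho=0$ is trivial. Otherwise, normalize so that $\mathbb E\mu=0$, $v=\rho$ and $\sigma^2=1-\rho^2$. Write $x=y_i$ and $\mu=\rho u$.

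For all $x$ and $\mu$,
$$-\frac{(x-\mu)^2}{2\sigma^2}\le\frac{\sigma^2x^2}2-x(x-\mu).$$
Since $\mathbb Ee^{x\mu}\le e^{\rho^2x^2/2}$, the marginal density of $x$ is at most $\varphi_{\sigma^2}(0)e^{-x^2/2}$. Hence
$$2\log\frac{dQ}{dP}\le\frac{(x-\rho u)^2}{1-\rho^2}-x^2=\frac\rho{1-\rho}\frac{(x-u)^2}2-\frac\rho{1+\rho}\frac{(x+u)^2}2.$$

Under $Q$, the variables $x$ and $u$ are independent and sub-Gaussian with variance proxy $1$. So $W=(x-u)/\sqrt2$ also has variance proxy $1$. Let $s=\mathcal S(h)$. We may assume $s>0$, since $Q\ll P$.

On the event $W^2\le2(1-\rho)\log(1/s)$, the density ratio is at most $s^{-\rho}$. This event contributes at most $s^{1-\rho}$ to $\mathcal G(h)$. Its complement has $Q$-probability at most $2s^{1-\rho}$. ∎

**Lemma 3 (Bounded nonlinearities preserve Gaussian tails).** *Let $g$ in (4) be continuous and bounded. Let $\Sigma$ and $\Gamma$ be the covariances of $P$ and $Q$ when $g=0$.*

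*(a) The process has a unique stationary law. The densities of $P$ and $Q$ are within a factor $e^{C(1+\|y\|)}$ of $\varphi_\Sigma$ and $\varphi_\Gamma$, respectively.*

*(b) Let $n$ be large and $l=\lceil\log^2n\rceil$. Given $y_t$ with $\|y_t\|\le n$, the density of $y_{t+l}$ is within such a factor of $\varphi_\Sigma$ on $\{\|y\|\le\log n\}$.*

*(c) All marginal densities of $y_{t+p}$ given $y_t$ are at most $C$.*

*The constant depends only on the linear part and on $\sup\|g\|$.*

*Proof.* Unrolling (4) writes $y_t$ as a Gaussian vector with covariance at most $\Sigma$, plus a bounded vector, plus $A^ty_0$. Tightness and continuity give a stationary law. The $p$-step transition density from $y'$ to $y$ is
$$\varphi_I\big(U^{-1}(y-A^py')-\mathbf g(y',y)\big),$$
where $\mathbf g$ stacks $p$ values of $g$. It is positive, which gives uniqueness. It is at most $C\exp(-\frac14\|U^{-1}(y-A^py')\|^2)$, which gives (c).

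At stationarity, $y'=G+b$ with $G\sim N(0,\Sigma)$ and $\|b\|\le C$. Put $D=U^{-1}(y-A^pG)$. The transition density is then within a factor $e^{C(1+\|D\|)}$ of $\varphi_I(D)$.

We have $\mathbb E\varphi_I(D)=\varphi_\Sigma(y)$. After weighting by $\varphi_I(D)/\varphi_\Sigma(y)$, the vector $D$ has the law of $\boldsymbol\epsilon$ given $A^pG+U\boldsymbol\epsilon=y$. This law is Gaussian, with mean $U^\top\Sigma^{-1}y$ and covariance at most $I$. Gaussian integrability gives the upper bound on the density of $P$, and Jensen's inequality gives the lower bound.

Integrating against Gaussian conditional laws gives the same comparison for the marginals of $P$. It therefore holds for $Q$, which is a product of two marginals.

For (b), write $y_{t+l-p}$ as a Gaussian vector plus a bounded one, using $\|A^{l-p}y_t\|\le1$. The same argument applies with $\Sigma-A^l\Sigma(A^l)^\top$ in place of $\Sigma$. The two matrices differ by at most $1/n$, so their Gaussian densities are comparable on the stated ball. ∎

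### Proof of Corollary 1

Fix a free set $T$. Choose linear coordinates in which $P_T=N(0,I)$ and $Q_T=N(0,\operatorname{diag}(D_j))$, so that $D_j\le K$. Let $Z$ denote these coordinates standardized under $Q$. Then
$$\frac{dQ_T}{dP_T}=\prod_jD_j^{-1/2}e^{(D_j-1)Z_j^2/2}\le Ce^{(K-1)\|Z\|^2/2}.$$
Splitting at $\|Z\|^2=(2/K)\log(1/s)$ and using the chi-squared tail gives $\beta_T(s)\le Cs^{1/K}\log^C(1/s)$ for $s\le1/2$.

If $K=1$, the lower bound is $\beta(s)\ge s$. If $K>1$, take $\xi$ with free support, $\xi^\top\Sigma\xi=1$ and $\xi^\top\Gamma\xi=K$. The half-space $\{\xi^\top y>\sqrt{2\log(1/s)}\}$ has $P$-probability at most $s$ and $Q$-probability at least $cs^{1/K}/\sqrt{\log(1/s)}$. The first claim now follows from (1), with $R$ and $L$ of order $\sqrt{\log(1/s)}$.

For the standard intervention, split $\xi^\top y=V+V'$ with $V=\xi_iy_i$. Then
$$\xi^\top\Sigma\xi=\operatorname{Var}(V+V'),\qquad\xi^\top\Gamma\xi=\operatorname{Var}V+\operatorname{Var}V'.$$
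For $T\ni i$, the least ratio of the first to the second over $\xi\in\mathbb R^T$ is one minus the multiple correlation. For $T\not\ni i$, we have $P_T=Q_T$. Hence $1/K=1-\rho_{\mathcal F}$.

Applying Proposition 1 to each Gaussian marginal gives $\beta(s)\le3s^{1-\rho_{\mathcal F}}$. With unit variances, we may take $R^2=2\log(2m/s)$ and $L=2mR\kappa$ in (1). This gives (3).

Finally, apply Lemma 3(a), whose proof is the same for any nondegenerate noise covariance. Outside a ball of radius $C\sqrt{\log(1/s)}$, the linear and nonlinear versions of $P$ and $Q$ all have mass at most $s$. Inside it, corresponding densities differ by a factor $s^{-o(1)}$. The exponent is therefore unchanged. ∎

### Proof of Proposition 2

The first part adapts the classical correlation inequality for additive models. Let $\Phi$ be a feature map of the kernel $e^{-(a-b)^2}$, and put $V=\Phi(u(y_i))$ and $V'=\Phi(-v(y_{-i}))$. Then $\frac12\|V-V'\|^2=1-e^{-h^2}$, which lies between $\frac12(h^2\wedge1)$ and $h^2\wedge1$. Applying the definition of $\varrho$ in each coordinate of an orthonormal basis gives
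$$\mathbb E_P\|V-V'\|^2\ge(1-\varrho)\,\mathbb E_Q\|V-V'\|^2,$$
and the bound follows.

For any other architecture, some mixed difference in $y_i$ and another input $y_j=x_{t-l,j'}$ is nonzero. By Lemma 1, $y_iy_j\in\overline{\mathcal F}$. Let the $e_{t,r}$ be independent Bernoulli$(\theta)$ variables.

- If $l\ge1$, set $x_{t,i}=e_{t,i}(1-x_{t-l,j'})$.
- If $l=0$, set $x_{t,i}=e_{t,i}x_{t-1,j'}$ and $x_{t,j'}=e_{t,j'}(1-x_{t-1,j'})$.

Set $x_{t,r}=e_{t,r}$ for the remaining components, and take a stationary version. Each of $y_i$ and $y_j$ equals one with positive probability, but $y_iy_j=0$ almost surely. So $\mathcal S(y_iy_j)=0<\mathcal G(y_iy_j)$, and approximation from $\mathcal F$ gives $\inf_s\Omega(s)>0$.

To bound $\varrho$, write $y_i=e_{t,i}Z$, where $Z$ is binary and $e_{t,i}$ is independent of $(Z,y_{-i})$. Since $y_i$ is binary, $\varrho^2\le\operatorname{Var}(\theta Z)/\operatorname{Var}(y_i)\le\theta$. ∎

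### Proof of Theorem 2

Write $a\lesssim b$ if $a\le n^{o(1)}b$ uniformly in $g$. Let $K=1/(1-\rho_{\mathcal K})$.

**The estimator.** Let $\mathcal M=\{a^\top y+g_0:\|a\|\le\log n,\ g_0\in\mathcal H\}$. This class contains $f^*$ for large $n$. Partition $[-R_n,R_n]^m$ into unit cubes $c$, where $R_n=\lceil\log^{2/3}n\rceil$. Let $n_c$ be the number of times $t<n$ with $y_t\in c$.

For each cube and each $r\in\{0,\dots,n\}$, fix a net $\mathcal N_{c,r}\subseteq\mathcal M$ of radius $(1+r)^{-\gamma/2}$ in the supremum norm on $c$. By (F3), or by discretizing the parameters of the neuron, we can arrange
$$\log|\mathcal N_{c,r}|\lesssim(1+r)^{1-\gamma}.$$
Let $f_c$ be the least squares fit over $\mathcal N_{c,n_c}$ to the observations with $y_t\in c$. Choose $\hat f\in\mathcal M$ to minimize
$$\sum_c(1+n_c)^\gamma\int_c(f-f_c)^2\,dy\tag{11}$$
to within $1$.

**Upper bound.** *Step 1: occupation of the cubes.* There are $n^{o(1)}$ cubes, and members of $\mathcal M$ are bounded by $n^{o(1)}$ on them. The factors in Lemma 3 are also $n^{o(1)}$ there. On each cube, $\varphi_\Sigma$ is within a factor $n^{o(1)}$ of its maximum $\varphi_c$. Outside the cubes, each of $P$, $Q$ and $N(0,\Sigma/\gamma)$ has mass at most $1/n$.

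Discard the event $\max_{t\le n}\|y_t\|>n$, which has probability at most $1/n$. Fix $\psi$ with values in $[0,1]$ and supported on $c$, and fix $u\ge1$. Apply (F2) on each residue class of times modulo $l$, using Lemma 3(b). The first $l$ times contribute at most $l$. Except with probability $2le^{-u}$,
$$\sum_{t<n}\psi(y_t)\lesssim n\varphi_c\int\psi+u,\qquad n\varphi_c\int\psi\lesssim\sum_{t<n}\psi(y_t)+u.\tag{12}$$
Taking $\psi=\mathbf 1_c$ and $u=4\log n$ gives, for all cubes,
$$1+n_c\lesssim1+n\varphi_c\lesssim1+n_c.\tag{13}$$

*Step 2: the local fits.* For $h=f-f^*$, let
$$V_c(h)=\sum_{t:y_t\in c}h(y_t)^2,\qquad Z_c(h)=\sum_{t:y_t\in c}h(y_t)\epsilon_{t+1},$$
where $\epsilon$ is the noise of the target component. The squared loss of $f$ on $c$ exceeds that of $f^*$ by $V_c(h)-2Z_c(h)$.

Put $u_{c,r}=\log|\mathcal N_{c,r}|+4\log n$. Take a union bound over $c$, $r$ and $f\in\mathcal N_{c,r}$. With probability $1-O(1/n)$, all these functions satisfy
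$$|Z_c(h)|\le\tfrac14V_c(h)+2u_{c,r},$$
as well as (12) for $\psi=h^2\mathbf 1_c$, rescaled to $[0,1]$, with $u=u_{c,r}$.

Compare $f_c$ with the net element nearest to $f^*$. This gives
$$V_c(f_c-f^*)\le3n_c(1+n_c)^{-\gamma}+16u_{c,n_c}\lesssim(1+n_c)^{1-\gamma}.$$
Combining this with (12), (13) and the trivial bound $\int_c(f_c-f^*)^2\lesssim1$, we obtain
$$(1+n_c)^\gamma\int_c(f_c-f^*)^2\lesssim1.$$

*Step 3: transfer to the intervention.* By Step 2, the objective (11) is $\lesssim1$ at $f^*$, and hence at $\hat f$. Let $\hat h=\hat f-f^*$. The triangle inequality and (13) give $\sum_c(n\varphi_c)^\gamma\int_c\hat h^2\lesssim1$. Since $\varphi_\Sigma^\gamma$ is proportional to $\varphi_{\Sigma/\gamma}$,
$$\mathbb E_{N(0,\Sigma/\gamma)}[\hat h^2\wedge1]\lesssim n^{-\gamma}.\tag{14}$$
As $\varphi_\Sigma\le C\varphi_{\Sigma/\gamma}$, Lemma 3(a) gives $\mathcal S(\hat h)\lesssim n^{-\gamma}$.

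The error $\hat h$ lies in the architecture spanned by the affine functions and the continuous functions of $y_T$ for $T\in\mathcal K$. Its free sets are exactly the members of $\mathcal K$, because differences of type $2\cdot\mathbf 1_T$ annihilate it when $T\notin\mathcal K$.

Apply Corollary 1 to the pair $(\Sigma/\gamma,\Gamma)$, whose constant is $\max\{1,\gamma K\}$. With (14) and Lemma 3(a), this gives
$$\mathcal G(\hat h)\lesssim n^{-\gamma/\max\{1,\gamma K\}}=n^{-\min\{\gamma,1/K\}}.$$
Both errors are at most $1$, so the discarded events add $O(1/n)$ to their expectations.

**Lower bound $n^{-\gamma}$.** In both lower bounds, only the target component of $g$ is nonzero, and it is at most $1/2$ in absolute value. We may clip any estimate to within $1/2$ of the linear part. This does not increase either error and makes the truncation inactive.

For smooth interactions, choose $T\in\mathcal K$ of size $k$. Divide $[0,1]^T$ into cells of side $\delta\asymp n^{-1/(2\eta+k)}$. In each cell, either place or omit a smooth bump of height $c_0\delta^\eta$.

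For neighboring choices $g,g'$, the divergence between the trajectory laws is $\frac12\sum_t\mathbb E\|g(y_t)-g'(y_t)\|^2$. By Lemma 3(c), it is at most $Cc_0^2\delta^{2\eta}(p+n\delta^k)$, which is at most $1$ for small $c_0$. By Lemma 3(a), the densities of $P$ and $Q$ are uniformly bounded below on $[0,1]^m$. Hence (F4) bounds both minimax errors below by a constant times $\delta^{2\eta}\asymp n^{-\gamma}$.

For one neuron, apply the same argument to the two constant functions $0$ and $n^{-1/2}$.

**Lower bound $n^{-1/K}$.** We may assume $K>1$. Choose $\xi$ with support in $\mathcal K$, $\xi^\top\Sigma\xi=1$ and $\xi^\top\Gamma\xi=K$. Let $b=\sqrt{2\log(2n)}$, and compare
$$g^{(0)}=0,\qquad g^{(1)}(y)=c_0\,\chi\big(c_0(\xi^\top y-b)\big).$$
Here $\chi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. We take it to be a smooth step for the first class and the ramp for the second. For a small constant $c_0$, both functions lie in $\mathcal H$.

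Under $g^{(0)}$, each $\xi^\top y_t$ is a centered Gaussian with variance at most $1$. With probability at least $1-ne^{-b^2/2}=1/2$, none of $\xi^\top y_0,\dots,\xi^\top y_{n-1}$ exceeds $b$. On this event, the two processes driven by the same noise produce identical data, and hence the same estimate.

On the half-space $\{\xi^\top y\ge b+1/c_0\}$, the two mechanisms differ by $c_0$. At each point there, the two squared errors of this estimate sum to at least $c_0^2/2$.

For a suitable constant $C'$, the half-space contains the unit ball centered at $y^\circ=(b+C')\Gamma\xi/K$. This center satisfies $(y^\circ)^\top\Gamma^{-1}y^\circ=(b+C')^2/K$. By Lemma 3(a), both interventional densities on the ball are at least
$$\exp\big(-b^2/(2K)-Cb\big)=n^{-1/K-o(1)}.$$
The two expected causal errors therefore sum to at least $n^{-1/K-o(1)}$. Together with the previous lower bound, this matches the upper bound. ∎
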